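# Minimax Estimation of the Linear Multiplier over an Unbounded Time Horizon for Processes Driven by a Bifractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW^{H,K}_t,\qquad X_0=x_0\ne0,\quad t\ge0,$$
where $W^{H,K}$ is a bifractional Brownian motion with known $H\in(0,1)$, $K\in(0,1]$, and $\theta$ lies in a bounded Hölder class of order $\beta>0$. We show that nonnegative multipliers can be estimated uniformly on the whole half-line as $\epsilon\to0$, and that the minimax rate is $(\epsilon\sqrt{\log(1/\epsilon)})^{\beta/(2\beta+2-HK)}$. On a fixed interval the exponent is $\beta/(\beta+1-HK)$. For tolerances that tend to zero more slowly than the new rate, we find the minimax probability of error up to a factor $1+o(1)$. If the class has a positive lower bound, the fixed-interval rate holds on the half-line. If its lower bound is negative, no estimator is uniformly consistent there.

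**Keywords:** Linear multiplier, bifractional Brownian motion, minimax lower bound, exact constant, infinite horizon.

**Mathematics Subject Classification:** Primary 62G05, Secondary 60G22, 62C20.

## 1 Introduction

Kernel estimation for dynamical systems with small white noise is developed in Kutoyants (1994). Mishra and Prakasa Rao (2011) treated the linear multiplier under fractional noise, and Keddi et al. (2020) treated the trend under bifractional noise. For the equation above with $HK>1/2$, Prakasa Rao (2024, Theorem 4.2) estimates $\theta(t)x_t$, where $x_t$ is the noiseless solution, at the pointwise rate $\epsilon^{\beta/(\beta+1-HK)}$ for integer $\beta$. Prakasa Rao (2026) considers Hermite noise. These papers work on a fixed interval $[0,T]$, and the bounds in Prakasa Rao (2024) grow exponentially with $T$.

We ask how far the horizon can be extended, and at what cost. Put $h=HK$. For nonnegative multipliers and uniform loss, the exponent $\beta/(\beta+1-h)$ is optimal as long as $T=o(\epsilon^{-1/h})$. At horizons of order $\epsilon^{-1/h}$ it drops to
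$$\frac{\beta}{2\beta+2-h},$$
and it keeps this value up to $T=\infty$. This exponent is below $1/2$ however smooth the multiplier is. We also obtain the exact asymptotics of the minimax probability of error, which decays essentially as a power of the tolerance.

Here is the heuristic reason. A bump in $\theta$ of height $\delta$ and width $w=\delta^{1/\beta}$ cannot be seen while $|X_t|\lesssim\epsilon w^{h-1}/\delta$. By time $\epsilon^{-1/h}$ the noise can carry $X$ to zero, so each bump is missed with probability about $\epsilon w^{h-1}/\delta$. Positive bumps push $X$ away from zero, so only about $1/(\delta w)$ of them are at risk. The product of these two numbers is $\epsilon\delta^{-(2\beta+2-h)/\beta}$.

Long horizons were studied by El Machkouri et al. (2016) for a constant positive multiplier. Andrews and Li (2024) study inference at a given time on a varying autoregressive coefficient that may equal one. Minimax rates for regression with fractional noise go back to Wang (1996), and exact constants for uniform loss in white noise to Korostelev (1993) and Donoho (1994). As in Donoho's work, our constant is the value of an extremal problem. Error bounds that depend on the observed path appear in Spokoiny (2000). To our knowledge, Theorems 4.2 and 4.3 below are new even for Brownian noise.

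All our estimators are functions of $X$ alone. The faster rate stated in Theorem 6.1 of Prakasa Rao (2024) refers to an auxiliary process defined through $\theta$ and the noise. No result of that paper is used in our proofs.

## 2 Bifractional Brownian Motion

The bifractional Brownian motion $W=W^{H,K}$ of Houdré and Villa (2003) is the continuous centered Gaussian process with covariance
$$2^{-K}\big[(t^{2H}+s^{2H})^K-|t-s|^{2h}\big],\qquad s,t\ge0.$$
This covariance is nonnegative, $W$ is $h$-self-similar, $EW_t^2=t^{2h}$, and $E(W_t-W_s)^2\le2|t-s|^{2h}$.

Standard Gaussian tools (the inequalities of Anderson, Borell and Dudley, the Cameron–Martin space and the divergence operator) can be found in Bogachev (1998). The positive constants $c,C$ may depend on the model parameters and on objects declared fixed. Unless stated otherwise, they do not depend on $\epsilon$, $\theta$ or time, and $o(\cdot)$ terms are uniform in $\theta$ and time. Throughout, $\epsilon$ is small.

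Write $\operatorname{osc}_IW=\sup_{s,t\in I}|W_s-W_t|$. Let $|\cdot|_{h/2}$ be the Hölder norm of order $h/2$, including the supremum norm. The increment bound, the inequalities of Dudley and Borell, and Kolmogorov's criterion give
$$P(\operatorname{osc}_IW>z|I|^h)\le2e^{-cz^2},\qquad E\,|W_{t+w\,\cdot}-W_t|_{h/2}^2\le Cw^{2h}.\tag{2.1}$$
The last norm is taken on a fixed interval $[-R,R]$, with $t\ge Rw$.

Let $\hat f(\xi)=\int e^{-i\xi u}f(u)\,du$ and $c_0=2^{1-K}\Gamma(2h+1)\sin\pi h$. Define
$$\|\chi\|_\circ^2=\frac{c_0}{2\pi}\int|\hat\chi(\xi)|^2|\xi|^{1-2h}d\xi,\qquad \|f\|_*^2=\frac1{2\pi c_0}\int|\hat f(\xi)|^2|\xi|^{2h-1}d\xi.$$
For $f\in L^1$, the norm $\|f\|_*$ is the supremum of $\int f\chi$ over Schwartz functions with $\|\chi\|_\circ\le1$. Also $\|\chi(\cdot/w)\|_\circ=w^h\|\chi\|_\circ$ and $\|f(\cdot/w)\|_*=w^{1-h}\|f\|_*$. Integrals of smooth functions against $dW$ or $dX$ are defined by integration by parts.

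**Lemma 2.1.** *If $\chi\in C_c^\infty(0,\infty)$, then $\operatorname{Var}\int\chi\,dW\le\|\chi\|_\circ^2$.*

**Proof.** This is a form of the decomposition of Lei and Nualart (2009). By the spectral representation of fractional Brownian motion, the variance equals
$$\|\chi\|_\circ^2+2^{-K}\iint\chi'(s)\chi'(t)(s^{2H}+t^{2H})^K\,ds\,dt.$$
Since $\int\chi'=0$, the last term vanishes for $K=1$. For $K<1$ it is nonpositive, because $u^K$ is a positive multiple of $\int_0^\infty(1-e^{-zu})z^{-1-K}dz$. ∎

Let $\mathbb H$ be the Cameron–Martin space of $W$ on $[0,\infty)$.

**Lemma 2.2.** *Fix $R\ge1$. Let $f$ vanish outside $[-R,R]$, with $|f|_{h/2}<\infty$. For $t\ge2Rw$ put $F(s)=\int_0^sf((v-t)/w)\,dv$. Then*
$$\|F\|_{\mathbb H}\le Cw^{1-h}|f|_{h/2}.$$
*For fixed smooth $f$, we have $\|F\|_{\mathbb H}\le w^{1-h}(\|f\|_*+o(1))$ as $w/t\to0$.*

**Proof.** Since $h-1/2<h/2$, we have $\|f\|_*\le C|f|_{h/2}$. If $K=1$, then $\operatorname{Var}\int\chi\,dW=\|\chi\|_\circ^2$ for step functions $\chi$, and duality gives $\|F\|_{\mathbb H}\le w^{1-h}\|f\|_*$.

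Let $K<1$. By self-similarity we may take $t=1$. As in Tudor and Xiao (2007) and Lifshits and Volkova (2015), consider the stationary process $e^{-hv}W_{e^v}$. Its covariance is
$$r(v)=2^{-K}\big[(2\cosh Hv)^K-|2\sinh(v/2)|^{2h}\big].$$
Up to a Schwartz function, $r$ equals $-2^{-K}|v|^{2h}$ times a function in $C_c^\infty$ with value $1$ at the origin. Hence $\hat r$ is continuous and $\hat r(\xi)\sim c_0|\xi|^{-1-2h}$ at infinity.

We check that $\hat r>0$. The function $r_1(v)=2\cosh Hv-|2\sinh(v/2)|^{2H}$ is nonnegative and positive definite, being twice the corresponding covariance for $K=1$. Writing $1-(1-z)^K=\sum_{n\ge1}a_nz^n$, with $a_n>0$, we get
$$r(v)=2^{-K}\sum_{n\ge1}a_n\,r_1(v)^n(2\cosh Hv)^{K-n}.$$
For $\rho>0$, the Fourier transform of $(\cosh v)^{-\rho}$ is a positive multiple of $|\Gamma((\rho+i\xi)/2)|^2$. So every term has a strictly positive transform, and the series converges in $L^1$.

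Put $\Phi(v)=e^{-hv}F(e^v)$. Then $\Phi'(v)+h\Phi(v)=f_w(v/w)$, where $f_w(u)=e^{(1-h)wu}f((e^{wu}-1)/w)$. Thus, for every $\eta>0$,
$$\|F\|_{\mathbb H}^2=\frac1{2\pi}\int\frac{w^2|\hat f_w(w\xi)|^2}{(h^2+\xi^2)\hat r(\xi)}\,d\xi\le(1+\eta)w^{2-2h}\|f_w\|_*^2+C_\eta w^2\|f_w\|_1^2.$$
The function $f_w$ vanishes outside $[-2R,2R]$, and $|f_w|_{h/2}\le C|f|_{h/2}$. For smooth $f$ we also have $|f_w-f|_{h/2}\to0$. Both claims follow. ∎

Set
$$\tau=\epsilon^{-1/h},\qquad\ell_t=\sqrt{\log(\tau+t)},\qquad\ell=\ell_0,\qquad v_\epsilon=\epsilon^{1/(1-h)}.$$

**Lemma 2.3.** *There are a constant $C_0$ and an event $\Omega_\epsilon$, with $P(\Omega_\epsilon^c)\le\epsilon^2$, on which $|W_s-W_t|\le C_0v^h\ell_t$ whenever $s,t\ge0$, $v_\epsilon\le v\le1$ and $|s-t|\le v$.*

**Proof.** Apply (2.1) to the intervals $[jv,(j+2)v]$, for $j\ge0$ and dyadic $v\in[v_\epsilon,1]$, with $cz^2=\rho\log(\tau+jv)$. The probabilities sum to at most $Cv_\epsilon^{-1}\tau^{1-\rho}$. Take $\rho$ large. ∎

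## 3 Preliminaries

Dividing $X$ by $x_0$ replaces $\epsilon$ by $\epsilon/|x_0|$. We therefore assume that
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t,\qquad X_0=1.\tag{3.1}$$
Write $P_\theta$ for the law of $X$, and put $x_t=\exp\int_0^t\theta$.

Let $\beta>0$, $k=\lceil\beta\rceil-1$ and $[f]_\beta=\sup_{s\ne t}|f^{(k)}(t)-f^{(k)}(s)|/|t-s|^{\beta-k}$. For $L,B>0$ and $A<B$, define
$$\Sigma_A=\{\theta:[0,\infty)\to[A,B]\ :\ [\theta]_\beta\le L\}.$$

Variation of constants gives, for all $s,t\ge0$,
$$X_s=\frac{x_s}{x_t}X_t+\epsilon V_t(s),\qquad V_t(s)=W_s-W_t+\int_t^s\theta(v)\frac{x_s}{x_v}(W_v-W_t)\,dv.\tag{3.2}$$
If $|s-t|\le1$, then $|V_t(s)|$ is at most $C$ times the oscillation of $W$ between $s$ and $t$. Starting from time zero, we get
$$X_t=x_t(1+\epsilon Z_t),\qquad Z_t=\frac{W_t}{x_t}+\int_0^t\frac{\theta(v)}{x_v}W_v\,dv.\tag{3.3}$$
If $\theta\ge0$, then $Z_t$ is an average of $(W_v)_{v\le t}$ with respect to a probability measure. Since the covariance of $W$ is nonnegative, in that case
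$$\operatorname{Var}Z_t\le t^{2h},\qquad\operatorname{Var}X_t\ge\epsilon^2t^{2h}.\tag{3.4}$$

Let $p$ be the standard normal density, and put
$$q(a)=\sup_{0<\sigma\le a}\sigma^{-1}p(1/\sigma),\qquad\omega_t=x_t^{-1/2}(1+t/\tau)^{-h/2}.$$
Thus $q(a)=a^{-1}p(1/a)$ for $a\le1$, and $q(a)=(2\pi e)^{-1/2}$ for $1\le a\le\infty$. Note that
$$\ell_t\omega_t\le C\ell\,x_t^{-1/2}(1+t/\tau)^{-h/4}.\tag{3.5}$$

**Lemma 3.1.** *Let $\theta\in\Sigma_0$ and $y>0$.*

*(a) For $t\ge0$, $P(|X_t|\le y)\le Cy\omega_t$.*

*(b) For $t>0$ and $y<1$,*
$$P(|X_t|\le y)\le\frac{2y}{(1-y)x_t}\,q\Big(\frac{\epsilon t^h}{1-y}\Big).$$

*(c) For $t>0$, $0<\rho<1$ and any continuous seminorm $\mathcal N$ on paths,*
$$P(|X_t|\le y,\ \mathcal N(W)>z)\le C_\rho\,y\,\omega_t\,P(\mathcal N(W)>z)^\rho.$$

**Proof.** A normal variable with mean $\mu>0$ and standard deviation $s$ falls in $[-y,y]$ with probability at most $Cy\min(1/\mu,1/s)$. With (3.4) and $x_t\ge1$, this gives (a).

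For (b), the density of $X_t$ on $[-y,y]$ is at most $(x_t\sigma)^{-1}p((1-y)/\sigma)$, where $\sigma^2=\epsilon^2\operatorname{Var}Z_t\le\epsilon^2t^{2h}$.

For (c), let $\zeta_t=(X_t-x_t)/\sqrt{\operatorname{Var}X_t}$ and $\Pi=P(\mathcal N(W)>z)$. By Anderson's inequality, $\Psi(u)=P(\mathcal N(W)>z\mid\zeta_t=u)$ is even and nondecreasing in $|u|$. So $\Psi(u)P(|\zeta_t|\ge|u|)\le\Pi$. Mills' ratio gives
$$p(u)\Psi(u)\le\min\{p(u),\,C(1+|u|)\Pi\}\le C_\rho\Pi^\rho e^{-(1-\rho)u^2/4}.$$
Integrate over the values of $u$ for which $|X_t|\le y$. The argument for (a) applies to a normal variable with mean $x_t$ and a larger variance, and gives (c). ∎

Fix $G\in C_c^\infty(0,1)$ with $\int G=1$ and $\int u^jG(u)\,du=0$ for $1\le j\le k$. The kernel estimator of Prakasa Rao (2024), with this one-sided kernel, is
$$\bar\theta_\varphi(t)=\frac1{\varphi X_t}\int G\Big(\frac{s-t}\varphi\Big)dX_s.$$
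We set it equal to zero if $X_t=0$.

**Lemma 3.2.** *For $\theta\in\Sigma_A$, $0<\varphi\le1$ and $X_t\ne0$,*
$$|\bar\theta_\varphi(t)-\theta(t)|\le C\Big(\varphi^\beta+\frac{\epsilon\operatorname{osc}_{[t,t+\varphi]}W}{\varphi|X_t|}\Big).$$

**Proof.** Insert (3.2). Its first term contributes $\int G(u)J(t+\varphi u)\,du$, where $J(s)=\theta(s)x_s/x_t$. By interpolation the derivatives of $\theta$ up to order $k$ are bounded, so $[J]_\beta\le C$ on $[t,t+1]$. By Taylor's formula this contribution is $\theta(t)+O(\varphi^\beta)$. Integrate the second term by parts. ∎

Taylor's formula also shows the following, with $\chi_0=\kappa_0^{-1}G(\cdot/\kappa_0)$ and a small fixed $\kappa_0$. If $g\ge0$ and $[g]_\beta\le1$ on $[0,1]$, and $g(0)\ge1$, then
$$\int g\chi_0\ge\tfrac12,\qquad\text{and hence}\qquad\int_0^1g\ge c_*>0.\tag{3.6}$$
It follows that
$$m=\inf\big\{\|f\|_1\|f\|_*:\ f\in C_c^\infty(\mathbb R),\ f\ge0,\ f(0)>1,\ [f]_\beta\le1\big\}\tag{3.7}$$
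is positive and finite. Put
$$\gamma=\frac{2\beta+2-h}{\beta}>2.$$
By scaling, $m$ is the best constant in
$$m\,f(0)^\gamma\le\|f\|_1\,\|f\|_*\,[f]_\beta^{\gamma-2},\qquad0\le f\in C_c^\infty.\tag{3.8}$$
This inequality extends to all nonnegative $f\in L^1$ with $[f]_\beta<\infty$. Indeed, mollification increases none of the factors on the right. Smooth truncations of a mollified function then converge to it in every Sobolev space $W^{j,1}$, and hence in each of the three factors.

**Lemma 3.3.** *For every $\eta>0$ there are $R\ge1$ and a finite family $\chi=(\chi_1,\dots,\chi_d)$ in $C_c^\infty(-R,R)$, orthonormal for $\|\cdot\|_\circ$, such that*
$$(1+\eta)\,\Big|\int\chi g\Big|\,\int_{-R}^Rg\ge m$$
*for all $g\ge0$ on $[-R,R]$ with $[g]_\beta\le1$ and $g(0)\ge1$. Here $|\cdot|$ is the Euclidean norm.*

**Proof.** Apply the Gram–Schmidt procedure to a sequence in $C_c^\infty$ that starts with $\chi_0$ and is dense in the Schwartz space. Let $S_d(g)^2=\sum_{i\le d}(\int\chi_ig)^2$. Then $S_d(g)\uparrow\|g\|_*$ for $g\in L^1$. Choose $R_d\uparrow\infty$ so that $(-R_d,R_d)$ contains the first $d$ supports.

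Suppose that, for every $d$, some $g_d$ violates the claim. By (3.6), $S_d(g_d)\ge c$, so the integrals of the $g_d$ are bounded. Since $[g_d]_\beta\le1$, the sequence is locally bounded in the Hölder norm of order $\beta$. A subsequence converges locally uniformly to an integrable $g\ge0$ with $g(0)\ge1$ and $[g]_\beta\le1$. By Fatou's lemma, $(1+\eta)S_n(g)\|g\|_1\le m$ for every $n$. This contradicts (3.8). ∎

To a tolerance $\delta>0$ we attach a width, a mass and a level:
$$w=(2\delta/L)^{1/\beta},\qquad b=2\delta w,\qquad y_0=\epsilon w^h/b.\tag{3.9}$$

**Lemma 3.4.** *Fix $R\ge1$ and $f\in C_c^\infty(-R,R)$, and put $\Delta_t(s)=2\delta f((s-t)/w)$. Let $\theta\in\Sigma_A$, $w\le1$ and $t\ge2Rw$. Then $P_{\theta-\Delta_t}$ and $P_\theta$ are equivalent. Under $P_\theta$, the density $\Lambda=dP_{\theta-\Delta_t}/dP_\theta$ satisfies*
$$-\log\Lambda\le\frac12\Big(\varkappa\frac{|X_t|}{y_0}+bQ\Big)^2+\Big(\frac{|X_t|}{y_0}+b\Big)Q.$$
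*Here $\varkappa\le C$ is nonrandom, and $\varkappa\le\|f\|_*+o(1)$ when $w\to0$ and $w/t\to0$. The variable $Q\ge0$ satisfies $EQ^2\le C$. If $\theta\ge0$, then also $E(Q^2\mid X_t)\le C(1+\zeta_t^4)$.*

**Proof.** Let $\mathcal X$ be the closure of the smooth paths starting at zero, in the topology of local $h/2$-Hölder convergence. Then $W\in\mathcal X$ almost surely.

We use the affine case of the theorem of Ramer (1974) and Kusuoka (1982); see Bogachev (1998, Chapter 6). If $U:\mathcal X\to\mathbb H$ is continuous and affine and $I+U$ is a bijection of $\mathcal X$, then $W+U(W)$ has the law of $W$ under the measure with density
$$|{\det}_2(I+\nabla U)|\exp\big(-\nabla^*U-\tfrac12\|U\|_{\mathbb H}^2\big).\tag{3.10}$$
Here $\nabla$ is the derivative along $\mathbb H$ and $\nabla^*$ is its adjoint. The determinant is $\prod(1+z_i)e^{-z_i}$, taken over the eigenvalues of the Hilbert–Schmidt operator $\nabla U$.

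Take $U=\epsilon^{-1}\int_0^\cdot\Delta_t(s)X_s\,ds$. It is continuous by Lemma 2.2. The process $X$ solves (3.1) with multiplier $\theta-\Delta_t$ and noise $W+U$. Both solution maps are bijective, so $I+U$ is bijective and (3.10) equals $\Lambda$.

For $g\in\mathbb H$, the value $|(\nabla U)g(s)|$ is bounded by a multiple (depending on $t$) of $\int_0^s\sup_{v\le u}|g(v)|\,du$. By Gronwall's lemma $\nabla U$ has no nonzero eigenvalue, so the determinant is one.

By (3.2), $U=(X_t/y_0)F+U_1$, where
$$F=w^{h-1}\int_0^\cdot f\Big(\frac{s-t}w\Big)\frac{x_s}{x_t}\,ds,\qquad U_1=\int_0^\cdot\Delta_t(s)V_t(s)\,ds.$$
Put $\varkappa=\|F\|_{\mathbb H}$. Since $|f\cdot(x_{t+w\,\cdot}/x_t-1)|_{h/2}\le Cw$, Lemma 2.2 gives the claims on $\varkappa$. Together with (2.1), it also gives $E\|U_1\|_{\mathbb H}^2\le Cb^2$. As $U_1$ is linear in $W$, we have $E(\nabla^*U_1)^2\le2E\|U_1\|_{\mathbb H}^2$.

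The derivative of $X_t$ in the direction $F$ is $\epsilon x_t\int_0^tF'(s)x_s^{-1}ds=y_0\int_0^t\Delta_t$. Therefore
$$\nabla^*U=\frac{X_t}{y_0}\nabla^*F-\int_0^t\Delta_t+\nabla^*U_1.$$
The asserted inequality follows with
$$Q=\|f\|_1+|\nabla^*F|+b^{-1}|\nabla^*U_1|+b^{-1}\|U_1\|_{\mathbb H}.$$
The sum of the squares of these four terms has bounded mean and lies in the sum of the Wiener chaoses of order at most four. Its conditional expectation given $\zeta_t$ is thus a nonnegative polynomial of degree at most four with bounded mean. The coefficients of such a polynomial are bounded, which proves the last claim. ∎

## 4 Main Results

For $0<T\le\infty$, let $\|g\|_T$ be the supremum of $|g(t)|$ over finite $t\in[0,T]$. Define
$$\mathcal R_A(\delta,T)=\inf_{\theta^*}\sup_{\theta\in\Sigma_A}P_\theta(\|\theta^*-\theta\|_T>\delta).$$
The infimum is over all estimators based on the whole path $(X_t)_{t\ge0}$. The estimators in our upper bounds use the path only on $[0,T+1]$. Both $T$ and $\delta$ may depend on $\epsilon$, and limits may be taken along any sequence $\epsilon\to0$. Recall that $\ell^2=h^{-1}\log(1/\epsilon)$, and put
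$$\psi^0_\epsilon=(\epsilon\ell)^{\beta/(\beta+1-h)},\qquad\psi_\epsilon=(\epsilon\ell)^{\beta/(2\beta+2-h)}=(\epsilon\ell)^{1/\gamma}.$$

The first theorem describes the cases in which the expected rate holds, and the case in which estimation fails.

**Theorem 4.1:** *(i) Let $T\ge1$. Suppose that $A>0$ (with $T=\infty$ allowed), or that $A=0$ and $\epsilon T^h\to0$. Then, for some $c,C>0$,*
$$\mathcal R_A(C\psi_\epsilon^0,T)\to0,\qquad\liminf_{\epsilon\to0}\mathcal R_A(c\psi^0_\epsilon,T)\ge\tfrac12.$$
*(ii) If $A<0$, there is a fixed $\delta>0$ with $\liminf_{\epsilon\to0}\mathcal R_A(\delta,\infty)>0$.*

Our main results concern nonnegative multipliers over long horizons.

**Theorem 4.2:** *Suppose that $\epsilon T^h\to a\in(0,\infty]$, with $T=\infty$ allowed. Then, for small $\epsilon$,*
$$c\,\psi_\epsilon^2\le\inf_{\theta^*}\sup_{\theta\in\Sigma_0}E_\theta\|\theta^*-\theta\|_T^2\le C\,\psi_\epsilon^2.$$

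**Theorem 4.3:** *Suppose that $\epsilon T^h\to a\in(0,\infty]$, $\delta\to0$ and $\delta/\psi_\epsilon\to\infty$. Then, with $m$ as in (3.7),*
$$\mathcal R_0(\delta,T)=(1+o(1))\,\frac{2q(a)}m\,\frac{L^{\gamma-2}\,\epsilon\sqrt{2\log(\delta\epsilon^{-1/h})}}{(2\delta)^\gamma}.$$

Since $q$ is constant on $[1,\infty]$, the half-line is, to first order, exactly as hard as the interval $[0,\epsilon^{-1/h}]$.

For example, take Brownian noise and $\beta=1$. Then $\|\cdot\|_*$ is the $L^2$ norm. Every function in (3.7) dominates $(1-|u|)_+$, and (3.8) applies to this function, so $m=\sqrt{2/3}$. The rate deteriorates from $(\epsilon\ell)^{2/3}$ to $(\epsilon\ell)^{2/7}$, and under the conditions of Theorem 4.3
$$\mathcal R_0(\delta,\infty)\sim\sqrt{\frac6{\pi e}}\;\frac{L^{3/2}\,\epsilon\sqrt{\log(\delta/\epsilon^2)}}{(2\delta)^{7/2}}.$$

## 5 Proofs of Theorems

The upper bounds in Theorems 4.1 and 4.2 use the same estimator. Let
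$$\varphi_t=\max\big\{v_\epsilon,\ (\epsilon\ell_t/|X_t|)^{1/(\beta+1-h)}\big\}.$$
By Lemmas 2.3 and 3.2, there is $C_1\ge B$ such that $|\bar\theta_{\varphi_t}(t)-\theta(t)|\le C_1\varphi_t^\beta$ on $\Omega_\epsilon$ whenever $\varphi_t\le1$. If $\varphi_t\le1$, let $\hat\theta(t)$ be the point of $[0,B]$ nearest to $\bar\theta_{\varphi_t}(t)-C_1\varphi_t^\beta$. Otherwise let $\hat\theta(t)=0$. For $\theta\in\Sigma_0$, on $\Omega_\epsilon$,
$$0\le\theta(t)-\hat\theta(t)\le\min\{\theta(t),\,2C_1\varphi_t^\beta\}\qquad\text{for all }t\ge0.\tag{5.1}$$

For the lower bounds, let $\pi$ be a prior on finitely many elements of $\Sigma_A$ that have equivalent laws and are more than $2\delta$ apart in $\|\cdot\|_T$. An estimator with error at most $\delta$ identifies $\theta$, and the posterior mode is the best rule for identification. Hence
$$\mathcal R_A(\delta,T)\ge\sum_\theta\pi(\theta)\,P_\theta\Big(\pi(\theta')\frac{dP_{\theta'}}{dP_\theta}>\pi(\theta)\ \text{ for some }\theta'\Big).\tag{5.2}$$
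We obtain $\theta'$ from $\theta$ by removing one bump. Defeating the posterior mode by a local change is a familiar device in exact recovery problems; see Abbe et al. (2016). Below, $f$ is a fixed function admissible in (3.7) and supported in $(-R,R)$, and $\Delta_t$ is as in Lemma 3.4.

**Proof of Theorem 4.1:** (i) If $A=0$, then $\epsilon\|Z\|_T\le\epsilon\|W\|_T\to0$ in probability, and $\ell_t\le C\ell$ on $[0,T]$. If $A>0$, then $\ell_t/x_t\le C\ell$ and
$$\sup_t|Z_t|\le\sup_se^{-As}|W_s|+B\int_0^\infty e^{-As}|W_s|\,ds<\infty.$$
In both cases, $\ell_t/|X_t|\le C\ell$ on $[0,T]$ with probability tending to one. So (5.1) gives the upper bound.

For the lower bound, take $\delta=c\psi_\epsilon^0$ and $n\asymp1/w$ points $t_i\in[1/2,1]$ with spacing $2Rw$. Give mass $1/2$ to the constant $A$ and mass $1/(2n)$ to each $A+\Delta_{t_i}$. Under the latter multiplier, $|X_{t_i}|\le2e^B$ with probability tending to one. Moreover $1/y_0=Cc^{(\beta+1-h)/\beta}\ell$, while $\ell^{-2}\log n$ has a positive limit that does not depend on $c$. For small $c$, Lemma 3.4 gives $n\Lambda>1$ with probability tending to one. Apply (5.2).

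(ii) Let $\theta\equiv A/2$. Fix $\delta$ so small that $w\le1$ and $\theta-\Delta_t\in\Sigma_A$. Choose $t\ge2R$ with $x_t\le\epsilon$. By (3.2),
$$X_t=x_t+\epsilon\Big(x_tW_t+\frac{|A|}2\int_0^tx_{t-s}(W_t-W_s)\,ds\Big).$$
Thus $X_t/y_0$ is bounded in $L^2$. By Lemma 3.4, there is a constant $n$ with $P_\theta(n\Lambda>1)\ge1/2$. Apply (5.2) with masses $1/(n+1)$ at $\theta$ and $n/(n+1)$ at $\theta-\Delta_t$. ∎

**Proof of Theorem 4.2:** Let $\theta\in\Sigma_0$ and $\psi_\epsilon\le\delta\le B$. Call an integer $n\ge0$ *active* if $\theta(t)>\delta$ for some $t\in[n,n+1]$. Apply (3.6) to $\theta(t+v\,\cdot)/\delta$ with $v=(\delta/\max(L,B))^{1/\beta}$. This shows that $\log(x_{n+2}/x_n)\ge c\delta^{1+1/\beta}$ for active $n$. Summing geometric series over even and odd $n$ separately, we get
$$\sum_{n\text{ active}}x_n^{-1/2}\le C\delta^{-1-1/\beta}.$$

Suppose that $\Omega_\epsilon$ occurs and that $|\hat\theta(t)-\theta(t)|>\delta$ for some $t\in[n,n+1]$. By (5.1), $n$ is active. Since $v_\epsilon^\beta=o(\psi_\epsilon)$, (5.1) also gives
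$$|X_t|\le C\epsilon\ell_n\delta^{-(\beta+1-h)/\beta}.$$
By (3.2), $X_n$ obeys a bound of the same form. Lemma 3.1(a) and (3.5) now yield
$$P_\theta(\|\hat\theta-\theta\|_\infty>\delta,\ \Omega_\epsilon)\le C\epsilon\ell\,\delta^{-(\beta+1-h)/\beta}\sum_{n\text{ active}}x_n^{-1/2}\le C(\psi_\epsilon/\delta)^\gamma.$$
As $\gamma>2$,
$$E_\theta\|\hat\theta-\theta\|_\infty^2\le\psi_\epsilon^2+C\int_{\psi_\epsilon}^B\delta\,(\psi_\epsilon/\delta)^\gamma d\delta+B^2\epsilon^2\le C\psi_\epsilon^2.$$

For the lower bound, it suffices to find a fixed $j$ with $\liminf\mathcal R_0(j\psi_\epsilon,T)>0$. Suppose there is none. Then we can choose $\epsilon_j\downarrow0$ with $j\psi_{\epsilon_j}\to0$ and $\mathcal R_0(j\psi_{\epsilon_j},T)\le e^{-j}$. But Theorem 4.3, whose proof does not use the present theorem, shows that this risk is of order $j^{-\gamma}$. This is a contradiction. ∎

**Proof of Theorem 4.3:** Put
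$$\lambda_t=\sqrt{2\log(\delta(\tau+t))},\qquad\lambda=\lambda_0,\qquad\alpha=\frac{\lambda y_0}b=\frac{L^{\gamma-2}\epsilon\lambda}{(2\delta)^\gamma}.$$
Since $\tau^{-1/2}\le\delta\le1$, we have $\ell_t\le\lambda_t\le\sqrt2\,\ell_t$. Consequently
$$\alpha\asymp(\psi_\epsilon/\delta)^\gamma\to0,\qquad\epsilon^2=o(\alpha),\qquad\lambda y_0\to0,\qquad v_\epsilon=o(w).$$
We must show that $\mathcal R_0(\delta,T)\sim2q(a)\alpha/m$. The upper bound follows from Theorem 6.1 by letting $\eta\to0$. Here we prove the lower bound.

*The prior.* Fix $D>0$ and $\sigma\in(0,a)$. Fix $\eta>0$ so small that $2\eta^h<1$ and $(1+\eta)^h\sigma<a$. Then the interval
$$I=[\sigma^{1/h}\tau,\ (1+\eta)\sigma^{1/h}\tau]$$
lies in $[0,T]$ for small $\epsilon$. Let $b_f=b\|f\|_1$, and divide $I$ into $N=\lceil3D/b_f\rceil$ equal blocks. In the middle third of each block place $n$ sites with spacing $2Rw$, where $n\asymp\tau/(Nw)\asymp\delta\tau$. Thus $\log n=\lambda^2/2+O(1)$.

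Independently in each block, put no bump with probability $1/2$. Otherwise put the bump $\Delta_u$ at a uniformly chosen site $u$. Let $\theta$ be the sum of the bumps.

Each bump has Hölder seminorm at most $L$ and $k$-th derivative $O(w^{\beta-k})$. Different bumps are much more than $w$ apart. Hence $\theta\in\Sigma_0$ for small $\epsilon$. Distinct configurations are more than $2\delta$ apart because $f(0)>1$, and their laws are equivalent by Lemma 3.4. Removing a bump multiplies the prior mass by $n$.

With prior probability tending to one, there are at least $\nu=\lceil N/3\rceil$ bumps. Fix such a $\theta$, and let $u_1<\dots<u_\nu$ be the first $\nu$ occupied sites. Define
$$y=\frac{(1-\eta)\lambda y_0}{\|f\|_*},\qquad E_i=\{|X_{u_i}|\le y\}.$$

*One bump.* We have $1\le x_{u_i}\le e^{ib_f}\le C$. By (3.3), $Z_{u_i}$ is an average of values of $W$ on $I$. The standard deviation of $\epsilon Z_{u_i}$ therefore lies within $2\sigma\eta^h$ of $\sigma$. Let $q_\eta$ be the minimum of $z^{-1}p(1/z)$ over that range. Since $y\to0$,
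$$\sum_{i\le\nu}P_\theta(E_i)\ge(2+o(1))\,y\,q_\eta\sum_{i\le\nu}e^{-ib_f}\ge(2+o(1))\frac{(1-\eta)q_\eta(1-e^{-D})}{\|f\|_1\|f\|_*}\,\alpha.\tag{5.3}$$

Let $\Lambda_i$ and $Q_i$ be given by Lemma 3.4 at $t=u_i$. Put $E_i'=E_i\cap\{Q_i\le\sqrt\lambda\}$. On $E_i$ the variable $\zeta_{u_i}$ is bounded, so $P_\theta(E_i')\ge(1-C/\lambda)P_\theta(E_i)$. On $E_i'$,
$$-\log\Lambda_i\le\tfrac12(1-\eta)^2\lambda^2+o(\lambda^2)<\log n.$$
So each $E_i'$ is contained in the event in (5.2).

*Two bumps.* Let $i<j$. Let $F$ be the primitive of a fixed nonzero, nonnegative smooth bump, rescaled to have support in $(u_i,u_j)$. By Lemma 2.2, $\|F\|_{\mathbb H}\le C(u_j-u_i)^{1-h}$. Adding $F$ to $W$ leaves $Z_{u_i}$ unchanged and increases $Z_{u_j}$ by $\int F'(s)x_s^{-1}ds\ge c(u_j-u_i)$.

The value of a linear functional at $F$ is at most $\|F\|_{\mathbb H}$ times its standard deviation. Applying this to $Z_{u_j}-zZ_{u_i}$ for every real $z$, we find
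$$\operatorname{Var}(X_{u_j}\mid X_{u_i})\ge c\,\epsilon^2(u_j-u_i)^{2h}\ge c\Big(\frac{j-i}N\Big)^{2h}.$$
Since $h<1$,
$$\sum_{i<j}P_\theta(E_i\cap E_j)\le Cy^2\sum_{i<j}\Big(\frac N{j-i}\Big)^h\le Cy^2N^2=O(\alpha^2).\tag{5.4}$$

Bonferroni's inequality and (5.2)–(5.4) give
$$\liminf_{\epsilon\to0}\frac{\mathcal R_0(\delta,T)}\alpha\ge\frac{2(1-\eta)q_\eta(1-e^{-D})}{\|f\|_1\|f\|_*}.$$
Let $\eta\to0$ and $D\to\infty$, and optimize over $\sigma$ and $f$. The right side tends to $2q(a)/m$. ∎

## 6 An Alternate Estimator Attaining the Exact Constant

We keep the assumptions of Theorem 4.3 and the notation of its proof. Fix $\eta\in(0,1)$, and take $R$ and $\chi$ from Lemma 3.3.

By Lemma 3.2 and (3.9), there are constants $\kappa\in(0,1)$ and $C_2$ such that
$$|\bar\theta_{\kappa w}(t)-\theta(t)|\le\delta\quad\text{whenever}\quad|X_t|>C_2\,y_0\,w^{-h}\operatorname{osc}_{[t,t+w]}W.\tag{6.1}$$
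Put $M=2C_0C_2$. On $\Omega_\epsilon$, the condition in (6.1) holds if $|X_t|>My_0\lambda_t$. For $t\ge1$ let
$$Y(t)=\frac1{\epsilon w^h}\int\chi\Big(\frac{s-t}w\Big)dX_s\in\mathbb R^d.$$
Define
$$\tilde\theta(t)=\begin{cases}\delta&\text{if }t\ge1,\ |X_t|\le My_0\lambda_t\text{ and }|Y(t)|\le(1+3\eta)\lambda_t,\\ \bar\theta_{\kappa w}(t)&\text{otherwise.}\end{cases}$$
Thus, when the path is near zero and no bump is detected, the estimator returns the midpoint of $[0,2\delta]$.

**Theorem 6.1:** *Under the assumptions of Theorem 4.3,*
$$\limsup_{\epsilon\to0}\ \alpha^{-1}\sup_{\theta\in\Sigma_0}P_\theta(\|\tilde\theta-\theta\|_T>\delta)\le(1+\eta)(1+3\eta)(1+4\eta)\,\frac{2q(a)}m.$$

**Proof.** We may work on $\Omega_\epsilon$, since $\epsilon^2=o(\alpha)$. There $X_t\ge1/2>My_0\lambda_t$ for $t\le1$, so the error on $[0,1]$ is at most $\delta$.

*Cells.* Let $t_j=z+jRw/\eta$ for $j\ge0$, where $z\in[1-Rw/\eta,1]$. Put
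$$I_j=[t_j,t_{j+1}],\qquad I_j'=[t_j-Rw,\ t_{j+1}+Rw],\qquad\mu_j=b^{-1}\int_{I_j'}\theta.$$
We have $x_s/x_{t_j}=1+O(w)$ on $I_j'$. Also $\int_0^\infty\theta/x\le1$ and $\int_0^\infty\theta/\sqrt x\le2$. Any point lies in a bounded number of the $I_j'$, and in at most $1+2\eta$ of them on average over $z$. So we can choose $z$, depending on $\theta$, such that
$$\sum_j\frac{\mu_j}{x_{t_j}}\le\frac{1+3\eta}b,\qquad\sum_j\frac{\mu_j}{\sqrt{x_{t_j}}}\le\frac Cb.\tag{6.2}$$

Let $g_t(u)=\theta(t+wu)/(2\delta)$. Then $[g_t]_\beta\le1$, and $\int_{-R}^Rg_t\le\mu_j$ for $t\in I_j$. Define
$$Y^0(t)=w^{-h}\int\chi\Big(\frac{s-t}w\Big)dW_s,\qquad\Xi_j=\sup_{t\in I_j}|Y^0(t)|,\qquad N_j=w^{-h}\operatorname{osc}_{I_j'}W.$$
Integration by parts gives $\Xi_j\le CN_j$.

Suppose that $|\tilde\theta(t)-\theta(t)|>\delta$ at some $t\in I_j\cap[1,T]$. Then $|X_t|\le My_0\lambda_t$. By (3.2) and the identity $\epsilon w^h=by_0$, the process $X$ varies on $I_j'$ by at most $C(w+b)y_0\lambda_{t_j}=o(y_0\lambda_{t_j})$. Hence
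$$|X_{t_j}|\le2My_0\lambda_{t_j},\tag{6.3}$$
and, by (3.1),
$$Y(t)=Y^0(t)+\frac{X_{t_j}}{y_0}\int\chi g_t+o(\mu_j\lambda_{t_j}).\tag{6.4}$$
Fix $\mu_*\in(0,c_*]$ with $2M\mu_*\sup|\chi|\le\eta$. There are three cases.

*Case 1: $\mu_j<\mu_*$.* By (3.6), $\theta(t)<2\delta$, so the value $\delta$ would have been accurate. The error therefore forces $|Y(t)|>(1+3\eta)\lambda_t$. By (6.3) and (6.4), $\Xi_j>(1+\eta)\lambda_{t_j}$.

By Lemma 2.1, the projection of $Y^0(t)$ on any unit vector has variance at most one. Also $E\Xi_j\le C$ by (2.1). With $\rho=(1+\eta/2)^{-1}$, Borell's inequality gives
$$P\big(\Xi_j>(1+\eta)\lambda_{t_j}\big)^\rho\le e^{-(1+\eta)\lambda_{t_j}^2/2}=(\delta(\tau+t_j))^{-1-\eta}.$$
By (6.3), Lemma 3.1(c) and (3.5), the total probability of this case is at most
$$Cy_0\lambda\sum_j(\delta(\tau+t_j))^{-1-\eta}\le C\alpha\,(\delta\tau)^{-\eta}=o(\alpha).$$

*Case 2: $\mu_j\ge\mu_*$ and $N_j>\sqrt\lambda$.* By (6.3), Lemma 3.1(c), (2.1), (3.5) and (6.2), the total probability is at most
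$$Cy_0\lambda\,e^{-c\lambda}\sum_j\frac{\mu_j}{\mu_*\sqrt{x_{t_j}}}=o(\alpha).$$

*Case 3: $\mu_j\ge\mu_*$ and $N_j\le\sqrt\lambda$.* Put $c_\eta=(1+\eta)(1+4\eta)$. We claim that
$$|X_{t_j}|\le y_0\lambda_{t_j}\min\{2M,\ c_\eta\mu_j/m\}.\tag{6.5}$$
By (6.3) we may assume that $\mu_j\le2Mm$. If $\tilde\theta(t)$ is given by the kernel estimator, then (6.1) implies $|X_t|\le C_2y_0\sqrt\lambda$. So $X_{t_j}=o(y_0\lambda_{t_j})$, and (6.5) holds because $\mu_j\ge\mu_*$.

Otherwise $\tilde\theta(t)=\delta$, so $g_t(0)>1$, and $|Y(t)|\le(1+3\eta)\lambda_t$. Then (6.4) gives
$$|X_{t_j}|\,\Big|\int\chi g_t\Big|\le(1+4\eta)y_0\lambda_{t_j}.$$
Lemma 3.3 gives $|\int\chi g_t|\ge m/((1+\eta)\mu_j)$. This proves (6.5).

It remains to sum the probabilities of the events (6.5) over $t_j\le T$. By Lemma 3.1(a), (3.5) and (6.2), the cells with $t_j>\tau\ell$ contribute at most $C\ell^{-h/4}\alpha=o(\alpha)$. For the other cells, $\lambda_{t_j}/\lambda\to1$ and the right side of (6.5) tends to zero, both uniformly. By Lemma 3.1(b) and (6.2), these cells contribute at most
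$$(2q(a)+o(1))\,\frac{c_\eta\,y_0\lambda}m\sum_j\frac{\mu_j}{x_{t_j}}\le(1+o(1))\,c_\eta(1+3\eta)\,\frac{2q(a)}m\,\alpha.$$
Adding the three cases proves Theorem 6.1, and completes the proof of Theorem 4.3. ∎
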